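\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{Rema}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}

\title{Illusory contours in a linear model of the MacKay effect:\\ A proof without residues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To describe the MacKay effect, Tamekue, Prandi and Chitour studied a linear neuronal field equation with unit coupling strength, whose kernel is the difference of two normalised Gaussians of variances $1/(2\pi^2)$ and $1/\pi^2$. They showed that the stationary response to a step input has a discrete set of zeroes on the unstimulated half-line. Their proof inverts a Fourier transform by the residue theorem. Under the same assumptions, we prove that this set is discrete and infinite in a few lines, without computing the response. If the response eventually kept one sign, it would decay like a Gaussian, and integrating the equation against one exponential would give a contradiction. We also recover the quantitative form of their result, with the same constants, from the Fourier series of a step function.
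\end{abstract}

\section{Introduction}

An observer who stares at a fan of black and white rays perceives concentric rings that are absent from the picture. This illusion was reported by \citet{mackay1957}. The retino-cortical map $re^{i\theta}\mapsto(x_1,x_2)=(\log r,\theta)$ sends rays to horizontal stripes in the primary visual cortex (V1), and rings to vertical stripes. A cortical model of the illusion must therefore produce oscillations in $x_1$ from an input that oscillates only in $x_2$.

\citet{tamekue2022} obtained such oscillations from the equation of \citet{amari1977},
\begin{equation}\label{eq:NF}\tag{NF}
\frac{\partial a}{\partial t}=-a+\mu\,\omega\ast f(a)+I,
\end{equation}
where $a$ is the cortical activity, $\omega$ the interaction kernel, $\mu$ the coupling strength, $f$ the response function and $I$ the input. They take $f$ linear, fix $\omega$ and $\mu$ as recalled in Section~\ref{ss:assumptions}, and add to the horizontal stripes a step in $x_1$, which represents the centre of the fan. Their main theorem (Theorem~2 there) splits the stationary state into the stripes and a profile $g(x_1)$ with a discrete set of zeroes on $(0,+\infty)$. These zeroes stand for the illusory rings.

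This note gives a short proof of that theorem, under the same assumptions and including the fact that the zeroes are infinitely many. The main observation is that the identity
\[
(1+q)(1-q+q^2)=1+q^3,
\]
applied to the operator $q$ of convolution with a Gaussian, turns the stationary equation into one whose kernel has a single sign. For that equation, oscillation follows from a sign comparison. The proof is complete at the end of Section~\ref{s:mackay}.

In the original paper, the theorem is deduced from a finer statement (Proposition~3 there), which gives the asymptotics of $g$ and the position of its zeroes. Our proof does not need it. So that nothing is lost, we prove it separately in Section~\ref{s:location}, with the same constants.

We close with a word on earlier work. The original argument takes Fourier transforms of tempered distributions and obtains a resolvent kernel whose transform has infinitely many complex poles. It evaluates this kernel by the residue theorem, estimates a remainder, integrates against the step, and then locates the zeroes. It is sketched in \citet{tamekue2022} and developed in \citet[Section~5.2 and Appendix~B.1]{tamekue2024}, and \citet{bolelli2024} extend it to time-periodic inputs. We know of no other proof. From it we keep only the reduction to one dimension. The idea of ruling out solutions of constant sign by a Laplace transform is classical for delay equations, see \citet{gyori1991}. Section~\ref{s:location} relies on the classical solution of the heat equation on a half-line with periodic boundary temperature, see \citet[Chapter~II]{carslaw1959}.

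\paragraph{Notation.} We write $\widehat u(\xi)=\int u(x)e^{-2\pi i\langle x,\xi\rangle}dx$ and $h(x):=H(-x)$, where $H$ is the Heaviside function. For $s>0$ and $x\in\R$, we set
\[
\gamma_s(x):=\sqrt{\pi/s}\;e^{-\pi^2x^2/s}.
\]
This is the centred Gaussian density of variance $s/(2\pi^2)$. Hence, for $s,s'>0$, $z\in\C$ and $y\ge0$,
\begin{equation}\label{eq:gauss}
\gamma_s\ast\gamma_{s'}=\gamma_{s+s'},\qquad
\int_\R\gamma_s(x)e^{zx}dx=e^{sz^2/(4\pi^2)},\qquad
\int_y^{\infty}\gamma_s(x)\,dx\le e^{-\pi^2y^2/s}.
\end{equation}
Finally, we let $\alpha:=\pi\sqrt{2\pi/3}$.

\section{Neuronal field equation}

\subsection{Assumptions on the model}\label{ss:assumptions}

Our standing assumptions are those of \citet[Theorem~2]{tamekue2022}. Namely, $f(s)=s$, $\mu=1$, and $\omega$ is the difference of the Gaussian densities on $\R^2$ of variances $\sigma^2$ and $\kappa^2\sigma^2$, with $2\pi^2\sigma^2=1$ and $\kappa^2=2$. In our notation,
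\[
\omega(x)=\gamma_1(x_1)\gamma_1(x_2)-\gamma_2(x_1)\gamma_2(x_2),\qquad
\widehat\omega(\xi)=e^{-|\xi|^2}-e^{-2|\xi|^2}\le\tfrac14 .
\]
The ``MacKay rays'' are represented by the input
\begin{equation}\label{eq:input}
I(x)=\cos(2\pi\lambda x_2)+\varepsilon h(x_1),\qquad\lambda,\varepsilon>0.
\end{equation}

\subsection{Preliminaries}

A stationary state of \eqref{eq:NF} is a solution $a_I\in L^\infty(\R^2)$ of
\begin{equation}\label{eq:SS}
a_I=I+\omega\ast a_I .
\end{equation}
Polar coordinates and the substitution $v=e^{-\pi^2|x|^2/2}$ give $\|\omega\|_1=\int_0^1|2v-1|\,dv=1/2$. By the contraction principle, \eqref{eq:SS} has exactly one solution. The marginal $\omega_1:=\int_\R\omega(\cdot,x_2)\,dx_2=\gamma_1-\gamma_2$ satisfies $\|\omega_1\|_1\le1/2$, so there is also exactly one $b\in L^\infty(\R)$ such that
\begin{equation}\label{eq:1D}
b=h+\omega_1\ast b=h+\gamma_1\ast b-\gamma_2\ast b.
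\end{equation}
We choose the representatives of $a_I$ and $b$ given by the right-hand sides, so that both equations hold at every point.

\section{MacKay effect}\label{s:mackay}

\begin{thm}[Tamekue, Prandi and Chitour]\label{thm:main}
Under the assumptions of Section~\ref{ss:assumptions}, the unique stationary state of \eqref{eq:NF} with input \eqref{eq:input} is
\begin{equation}\label{eq:state}
a_I(x_1,x_2)=\frac{\cos(2\pi\lambda x_2)}{1-\widehat\omega(\xi_0)}+\varepsilon g(x_1),\qquad\xi_0:=(0,\lambda),
\end{equation}
where the zeroes of $g:\R\to\R$ in $(0,+\infty)$ form a discrete and countably infinite set.
\end{thm}

Since $\omega$ is even, convolution with $\omega$ multiplies $\cos(2\pi\lambda x_2)$ by $\widehat\omega(\xi_0)$. On functions of $x_1$ alone, it acts as convolution with $\omega_1$. Thus \eqref{eq:state} with $g=b$ solves \eqref{eq:SS}, and it remains to prove the next statement.

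\begin{prop}\label{prop:osc}
The solution $b$ of \eqref{eq:1D} takes both positive and negative values on every half-line $(A,+\infty)$, $A\ge0$. Its zeroes in $(0,+\infty)$ form an infinite sequence tending to $+\infty$.
\end{prop}

\begin{proof}
Adding to \eqref{eq:1D} its convolution with $\gamma_1$, we get
\begin{equation}\label{eq:key}
b+\gamma_3\ast b=h+\gamma_1\ast h.
\end{equation}
Suppose that $b\ge0$ on $(A,+\infty)$, or that $b\le0$ there. Write $b=b_L+b_R$, where $b_R:=b\,\mathbf 1_{(A,+\infty)}$. For $x>A$, the numbers $b(x)$ and $(\gamma_3\ast b_R)(x)$ have the same sign. Since $h$ and $b_L$ vanish on $(A,+\infty)$, \eqref{eq:key} and the tail bound in \eqref{eq:gauss} give
\begin{align*}
|b(x)|\le|b(x)+(\gamma_3\ast b_R)(x)|
&=|(\gamma_1\ast h)(x)-(\gamma_3\ast b_L)(x)|\\
&\le(1+\|b\|_\infty)\,e^{-\pi^2(x-A)^2/3}.
\end{align*}
As $b$ is also bounded, the integral $B:=\int_\R b(x)e^{zx}dx$ converges absolutely for $z:=(1+i)\alpha$. For this $z$ we have $z^2/(4\pi^2)=i\pi/3$, so that
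\[
\int_\R\omega_1(x)e^{zx}dx=e^{i\pi/3}-e^{2i\pi/3}=1 .
\]
Integrating \eqref{eq:1D} against $e^{zx}$ and using Fubini's theorem, we obtain $B=1/z+B$. This is absurd, and the first assertion follows.

On $(0,+\infty)$ we have $b=\omega_1\ast b$. The right-hand side extends to an entire function, because $b$ is bounded and $\gamma_s$ is entire with $|\gamma_s(x+iy)|=e^{\pi^2y^2/s}\gamma_s(x)$. By the first assertion, this function has arbitrarily large real zeroes and is not identically zero. It therefore has only finitely many zeroes in each bounded interval.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Location of the illusory contours}\label{s:location}

We turn to the quantitative statement of \citet[Proposition~3]{tamekue2022}. The positive zeroes and extrema of $x\mapsto\cos(\pi/3+\alpha x)$ are, respectively,
\[
\theta_k=\frac{(6k-5)\pi}{6\alpha},\qquad\tau_k=\frac{(3k-1)\pi}{3\alpha},\qquad k\ge1 .
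\]
Thus $\theta_{k+1}$ is the midpoint of $J_k:=(\tau_k,\tau_{k+1})$.

\begin{prop}\label{prop:quant}
For $x>0$, the solution $b$ of \eqref{eq:1D} satisfies
\begin{equation}\label{eq:asym}
e^{\alpha x}b(x)=\frac{\sqrt3}{\pi}\cos\Big(\frac\pi3+\alpha x\Big)+\frac{R(x)}{\pi x},\qquad|R(x)|\le\frac{2}{\pi\sqrt{10\pi}}.
\end{equation}
It has exactly one zero $\rho_k$ in each $J_k$, $k\ge1$, and no other zero in $(0,+\infty)$. Moreover,
\begin{equation}\label{eq:zeroes}
|\theta_{k+1}-\rho_k|\le\frac{\sqrt3}{\pi\sqrt{2\pi}}\arcsin\Big(\frac{2}{\pi(3k-1)\sqrt5}\Big).
\end{equation}
\end{prop}

The idea is to write $b-h$ as a superposition of functions on which Gaussian convolution acts as a shift. Since $(\gamma_s\ast h)(x)=\int_{x/\sqrt s}^\infty\gamma_1$, we have
\[
\ell_s(x):=\partial_s(\gamma_s\ast h)(x)=\frac{\sqrt\pi\,x}{2s^{3/2}}\,e^{-\pi^2x^2/s}=-\frac{\gamma_s'(x)}{4\pi^2}.
\]
It follows that $\int_0^\infty|\ell_s(x)|\,ds\le1/2$ and that $\gamma_{s'}\ast\ell_s=\ell_{s+s'}$. We will use the standard Laplace transform \citep[29.3.82, with $k=2\pi x$]{abramowitz1964}
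\begin{equation}\label{eq:laplace}
\int_0^\infty e^{-ps}\ell_s(x)\,ds=\tfrac12\,e^{-2\pi x\sqrt p},\qquad x>0,\quad p>0.
\end{equation}
By analyticity and continuity, it remains valid for $\operatorname{Re}p\ge0$, with the principal square root.

Let $\varphi$ vanish on $(-\infty,0)$ and be $6$-periodic on $[0,+\infty)$, with values
\[
0,\ -1,\ -1,\ 0,\ 1,\ 1\qquad\text{on}\qquad[0,1),\ [1,2),\ \dots,\ [5,6).
\]
Let $\chi(n)=\pm1$ if $n\equiv\pm1\pmod 6$, and $\chi(n)=0$ otherwise.

\begin{lem}\label{lem:rep}
For every $x>0$, the solution $b$ of \eqref{eq:1D} is given by
\begin{equation}\label{eq:rep}
b(x)=\int_0^\infty\varphi(s)\,\ell_s(x)\,ds
=\frac{\sqrt3}{\pi}\sum_{n\ge1}\frac{\chi(n)}{n}\,e^{-\alpha x\sqrt n}\cos\Big(\frac{n\pi}3+\alpha x\sqrt n\Big).
\end{equation}
\end{lem}

\begin{proof}
The integral defines a bounded function $u$ on $\R$. From the list of values, we read that $\varphi(s)-\varphi(s-1)+\varphi(s-2)=-\mathbf 1_{[1,2)}(s)$. Hence, by Fubini's theorem and the shift property,
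\[
u-\gamma_1\ast u+\gamma_2\ast u=-\int_1^2\ell_s\,ds=\gamma_1\ast h-\gamma_2\ast h .
\]
So $h+u$ solves \eqref{eq:1D}, and uniqueness gives the first equality.

The $6$-periodic extension of $\varphi|_{[0,\infty)}$ has mean zero and is even about $s=-1$. Its cosine coefficients about that point are
\[
\frac23\Big(\int_0^1-\int_2^3\Big)\cos\frac{n\pi v}3\,dv
=\frac{2}{n\pi}\Big(\sin\frac{n\pi}3+\sin\frac{2n\pi}3\Big)=\frac{2\sqrt3}{\pi}\,\frac{\chi(n)}n .
\]
Therefore, for non-integer $s>0$,
\[
\varphi(s)=\frac{2\sqrt3}{\pi}\sum_{n\ge1}\frac{\chi(n)}n\cos\frac{n\pi(s+1)}3 .
\]
The Fourier partial sums of a periodic step function are uniformly bounded, so we may integrate term by term against $\ell_s(x)\,ds$. The second equality then follows from \eqref{eq:laplace} with $p=-in\pi/3$, for which $2\pi\sqrt p=(1-i)\alpha\sqrt n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:quant}]
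Put $y=\alpha x$ and $d_n=\sqrt n-1$. By Lemma~\ref{lem:rep},
\[
F(y):=\frac{\pi}{\sqrt3}\,e^{y}\,b(y/\alpha)=\cos\Big(\frac\pi3+y\Big)+r(y),\qquad
r(y):=\sum_{n\ge5}\frac{\chi(n)}n\,e^{-d_ny}\cos\Big(\frac{n\pi}3+y\sqrt n\Big).
\]
Only odd $n$ contribute. The function $v\mapsto1/(v(\sqrt v-1))$ is convex on $[4,+\infty)$, being a product of two positive, decreasing and convex functions. Its value at $n$ is thus at most its mean over $[n-1,n+1]$, whence
\[
\sum_{n\ge5,\ n\text{ odd}}\frac1{nd_n}\le\frac12\int_4^\infty\frac{dv}{v(\sqrt v-1)}=\log2 .
\]
The $n$-th term of $r$ is at most $e^{-d_ny}/n$ in modulus. Since $\sqrt n\le2d_n$, its derivative is at most $3d_ne^{-d_ny}/n$ in modulus. Using $e^{-v}\le1/(ev)$ and $e^{-v}\le4/(ev)^2$ for $v>0$, we find that $r$ is $C^1$ on $(0,+\infty)$ and that
\begin{equation}\label{eq:r}
|r(y)|\le\frac{\log2}{e\,y}\le\frac{2}{3\sqrt5\,y},\qquad
|r'(y)|\le\frac{12\log2}{e^2y^2}\le\frac{3}{2y^2}.
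\end{equation}
As $R(x)=\sqrt3\,x\,r(\alpha x)$, the first bound gives \eqref{eq:asym}. Note also that $|r|<1/2$ and $|r'|<1/2$ on $[\sqrt\pi,+\infty)$, and that $\alpha\tau_1=2\pi/3>\sqrt\pi$.

It follows that $F(\alpha\tau_k)$ is non-zero and has sign $(-1)^k$, so $F$ vanishes in $\alpha J_k$. At any such zero we have $|\cos(\pi/3+y)|<1/2$, hence $|\sin(\pi/3+y)|>1/2>|r'(y)|$. Thus $F'(y)$ is non-zero and has the sign of $-\sin(\pi/3+y)$, which is constant on $\alpha J_k$. Since $F'$ has opposite signs at two consecutive simple zeroes, the zero $\alpha\rho_k$ is unique. It satisfies $\alpha|\rho_k-\theta_{k+1}|<\pi/2$ and, by \eqref{eq:r},
\[
\sin\big(\alpha|\rho_k-\theta_{k+1}|\big)=|r(\alpha\rho_k)|\le\frac{2}{3\sqrt5\,\alpha\tau_k}=\frac{2}{\pi(3k-1)\sqrt5}.
\]
This proves \eqref{eq:zeroes}.

It remains to check that $b<0$ on $(0,\tau_1]$. If $\sqrt\pi\le y\le2\pi/3$, then $\cos(\pi/3+y)\le-1/2$, so $F(y)<0$. If $0<y\le\sqrt\pi$, then $2\pi^2x^2/3\le1$. The function $s\mapsto\ell_s(x)$ is strictly decreasing for $s\ge2\pi^2x^2/3$, so the integral in \eqref{eq:rep} gives
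\[
b(x)=-\sum_{j\ge0}\int_{6j+1}^{6j+3}\big(\ell_s(x)-\ell_{s+3}(x)\big)\,ds<0.\qedhere
\]
\end{proof}

\begin{Rema}
The integral in \eqref{eq:rep} is Duhamel's formula for a half-line of diffusivity $1/(4\pi^2)$ whose end had temperature $\varphi(s)/2$ at $s$ units of time in the past. The profile $b$ is therefore a superposition of the damped waves that describe seasonal temperatures underground. A related expansion of the stationary state in Gaussians appears in \citet[Lemma~4]{tamekue2022}, where it serves a different purpose.
\end{Rema}

\section{Conclusions}

For the linear model of Section~\ref{ss:assumptions}, the existence of infinitely many isolated zeroes follows from the identity \eqref{eq:key}, one complex root of the characteristic equation, and the analyticity of Gaussian convolutions. Their position follows from a recurrence of period six. Neither argument requires the resolvent kernel, distributions or contour integration.

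Both arguments use the values $\kappa^2=2$ and $\mu=1$ fixed in the original theorem, while $\sigma$ only sets the unit of length. We have not considered other values of $\kappa$ and $\mu$, or non-linear response functions.

\end{document}
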